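# Lower bounds for exact and high-accuracy solutions to Lovász-extension relaxations of facility location and set covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove oracle lower bounds for the convex relaxations of Chudak and Nagano. For set covering with $m\ge 3$ monotone submodular costs on $n$ elements, a randomized algorithm needs $\Omega(mn^2)$ function evaluations to solve the relaxation exactly. For metric facility location with a submodular penalty and $n$ clients, it needs $\Omega(n^2)$. For relative error $\varepsilon\le n^{-C}$, where $C$ is a constant, one factor $n$ in each bound becomes $\min\{n,\log(1/\varepsilon)/\log n\}$. The hard instances have integer data of $O(n\log n)$ bits. The bounds persist if a projection onto a base polytope is charged as only $n$ evaluations. In that model, and for such data, the bound $\Omega(mn^2)$ is tight once $m$ exceeds a suitable power of $n$.

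## 1 Introduction

This paper has two aims. The first is to show that accurate solutions to relaxations based on the Lovász extension require many function evaluations, whatever method is used. The second is to show that projections onto base polytopes do not remove this obstacle.

Hayrapetyan, Swamy and Tardos [14] introduced facility location with submodular penalties (FLwP) and set covering with submodular costs (SCwS). Chudak and Nagano [4] wrote compact relaxations of both using the Lovász extension [16], and gave two kinds of approximation schemes for them. Their subgradient schemes only evaluate the submodular functions. They use $O(mn^2(\varepsilon^{-2}+\log\log n))$ evaluations for FLwP with $m$ facilities and $n$ clients, and $O(mnK(\varepsilon^{-2}+\log\log n))$ for SCwS with $m$ sets of total size $K$ on $n$ elements. Their smoothing schemes have running time linear in $1/\varepsilon$, but project onto base polytopes in every iteration.

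To our knowledge, the previous lower bounds for these relaxations come from submodular function minimization, which is FLwP with one facility. Harvey [13] proved that $n$ evaluations are needed, and Graur et al. [10] proved $2n$. Chakrabarty, Graur, Jiang and Sidford [2] obtained $\Omega(n\log n)$ for deterministic algorithms; for randomized algorithms we know of no superlinear bound. Chakrabarty, Lee, Sidford and Wong [3] showed that $\Omega(n)$ subgradients are needed. This gives a quadratic bound only for algorithms that see the function through complete runs of the greedy algorithm. The bound $\binom n2$ in [10] concerns the nonconvex task of minimizing over nonempty proper subsets. Hardness results for the integer problems and their relatives [6, 17] do not apply to the relaxations.

In this paper we show that solving the relaxation of SCwS within a factor $1+\varepsilon$ takes
$$\Omega\big(mn\cdot\min\{n,\ \log(1/\varepsilon)/\log n\}\big)$$
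evaluations, for every $m\ge3$ and $0\le\varepsilon\le n^{-C}$, even with randomization and unlimited computation. An exact solution thus takes $\Omega(n^2)$ evaluations per function. The same is true of computing the largest size of a fractional point common to $m\ge3$ polymatroids. For metric FLwP we obtain the displayed bound without the factor $m$. All these results remain valid if the algorithm may buy a projection for the price of $n$ evaluations, which is the price of one greedy run.

With projections priced in this way, we give a matching upper bound $O(mn^2)$ for SCwS when $m$ is a large enough power of $n$ and the data have polynomially many bits. For FLwP, the exact bound is within a factor $O(\log n)$ of optimal on instances that have an optimal solution on a known polynomial grid. Our results say nothing about constant $\varepsilon$, and the exact bounds use function values with $\Theta(n\log n)$ bits. They give no new bound for submodular function minimization itself.

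The construction lowers a known submodular function slightly at $r$ hidden places. The $k$th place is one member of a long chain of sets, in one of the $m$ functions. It can be seen only by a query that contains $k-1$ correct *keys*. Linear constraints force an optimal solution to record the parity of each place in the next key, so the algorithm has to repeat a search of length $\Omega(mn)$ about $r$ times.

Several ingredients are borrowed. Layers of decreasing weight, each made submodular by a correction term, appear in [2]. There the correction term gives away the key of each layer, whereas ours are independent of the hidden data. Our way of drawing several bits from one parameter is in the spirit of Carstensen's parametric cuts [1]. Průša and Werner [18] encoded linear equations in relaxations of facility location and other problems. Distances 1 and 3 are used as in Guha and Khuller [12], and the counting in Section 3.1 is a compression argument in the style of [9].

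## 2 Preliminaries

### 2.1 The Lovász extension and projections.

We write $[n]=\{1,\dots,n\}$ and $q(S)=\sum_{v\in S}q_v$. Logarithms are binary. For any $\psi:2^V\to\mathbb R$ with $\psi(\varnothing)=0$ and any $z\in\mathbb R^V_+$, let
$$\widehat\psi(z)=\int_0^\infty\psi(\{v: z_v\ge t\})\,dt .$$
This expression is linear and monotone in $\psi$. As a function of $z_v$, it is Lipschitz with constant $\max_S|\psi(S+v)-\psi(S)|$.

The function $\psi$ is submodular if and only if its second differences $\psi(S+a+b)-\psi(S+a)-\psi(S+b)+\psi(S)$, for distinct $a,b\notin S$, are nonpositive. In that case $\widehat\psi$ is convex and positively homogeneous [16], hence subadditive. An example is the *cut function* of a digraph with weights $w_{ab}\ge0$, which gives the weight of the arcs leaving $S$. Its second differences are $-w_{ab}-w_{ba}$, and its extension is $\sum w_{ab}(z_a-z_b)^+$.

Let $h$ be submodular, with base polytope $\mathbf B(h)=\{b: b(S)\le h(S)\ \forall S,\ b(V)=h(V)\}$. A *projection* takes $q\in\mathbb R^V$ and returns the minimizer $b$ of $q^\top b+\frac12\|b\|_2^2$ over $\mathbf B(h)$. Up to scaling, this is subproblem (6) of [4]. By a theorem of Fujishige (see [7]), for every real $t$ the sets $\{v:b_v+q_v<t\}$ and $\{v:b_v+q_v\le t\}$ are the smallest and the largest minimizer of
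$$h(S)+q(S)-t|S|. \tag{1}$$
In particular, the minimizers of (1) for all $t$ determine $b$.

### 2.2 The relaxations and the oracle model.

In FLwP we have facilities $i$ with opening costs $f_i$, a set of $n$ clients $j$ with service costs $c_{ij}$, and a monotone submodular penalty $h$ on the unserved clients. The relaxation of [4] is
$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}+\sum_if_iy_i+\widehat h(z)\ :\ \sum_ix_{ij}+z_j=1,\ \ x_{ij}\le y_i,\ \ x,y,z\ge0\Big\}. \tag{2}$$
In SCwS we have sets $S_1,\dots,S_m$ covering an $n$-element set $V$, and monotone submodular costs $h_i$ on the subsets of $S_i$. The relaxation is
$$\min\Big\{\sum_{i=1}^m\widehat h_i(z_i)\ :\ z_i\in\mathbb R_+^{S_i},\ \ \sum_{i:\,v\in S_i}z_{iv}=1\ \ (v\in V)\Big\}. \tag{3}$$
In both cases $\mathsf{OPT}$ denotes the optimal value.

An algorithm sees the submodular functions through evaluations and projections, each applied to a single function. All other data are explicit, and computation is free. Its *cost* is the worst-case value of
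$$(\text{number of evaluations})+n\cdot(\text{number of projections}).$$
An *$\varepsilon$-algorithm* returns, on every instance and with probability at least $2/3$, a feasible solution of value at most $(1+\varepsilon)\mathsf{OPT}$. We allow $\varepsilon=0$, with $\log(1/0)=\infty$.

## 3 Hiding a sequence in a submodular function

Fix a power of two $N\ge32$ and integers $2\le r\le N/8$ and $M\ge1$. A *secret* is a sequence of pairs $(\ell_k,o_k)\in[N]\times[M]$, $k\in[r]$, in which the *levels* $\ell_k$ are distinct. Put $s(l)=(-1)^l$ and $\sigma_k=s(\ell_k)$. An object is *known* if it does not depend on the secret.

### 3.1 A search game.

A *probe* is a triple $(v,l,o)\in\{\pm1\}^r\times[N]\times[M]$. It *hits* $k$ if $(l,o)=(\ell_k,o_k)$ and $v_t=\sigma_t$ for all $t<k$. A probe hits at most one index, and its answer is that index or "miss". A player probes adaptively and wins by announcing $\sigma$.

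**Lemma 3.1** *For a uniformly random secret, a player who makes at most $Q=\lfloor rMN/128\rfloor$ probes wins with probability at most $(3/4)^r$.*

**Proof:** We may assume that the player is deterministic. Call a probe a *record* if it hits an index larger than every index hit before. For a secret on which the player wins, write down

- the set of times of the records and the set of indices that they hit;
- the pair $(\lceil\ell_k/2\rceil,o_k)$ for every other index $k$.

We recover the secret from these data by running the player. Times and indices of records correspond in increasing order. Suppose that we know all pairs up to the index of the latest record. The answer to a probe that is not a record can then be computed from those pairs. A record that hits $k$ displays $(\ell_k,o_k)$ and $\sigma_1,\dots,\sigma_{k-1}$. Together with the written data, this gives all pairs up to $k$. At the end, the announcement supplies the remaining signs, and hence the remaining pairs.

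The player therefore wins on at most $\sum_j\binom rj\binom Qj(MN/2)^{r-j}$ secrets, out of at least $(7MN/8)^r$. Since $\sum_jx^j/j!^2\le e^{2\sqrt x}$, the ratio is at most
$$\Big(\frac47\Big)^r\sum_j\frac{(2rQ/MN)^j}{j!^2}\le\Big(\frac47\Big)^re^{r/4}\le\Big(\frac34\Big)^r.\qquad\square$$

### 3.2 The function.

Let
$$\mathcal P=\{(u,g)\ :\ u\in[-1,1]^r,\ \ g\in\mathbb R^N_+,\ \ g_1+\dots+g_N\le1\}.$$
Divide $[r]$ into consecutive blocks of length $\log N$, the last possibly shorter. Write $t\sim k$ if $t$ and $k$ are in the same block. If $t$ is the $i$th member of its block, let $a_t=4^{-i}\ge N^{-2}$. With $\delta=N^{-2}$, define
$$\theta_k=\sum_{t\sim k}a_tu_t,\qquad \tau_k^{\pm}=\delta\big(2(r-k)+1\pm\theta_k\big).$$
Since $|\theta_k|\le1/3$, all $\tau_k^\pm$ lie in $(0,2r\delta)$, and for either sign they decrease with $k$. The blocks serve only to keep the system of Section 3.3 of linear size.

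The ground set $U$ has three kinds of elements. Each $\omega=(u,g)\in\mathcal P$ defines a vector $z(\omega)\in[0,1]^U$ as follows.

- The *ruler* element $l\in[N]$ has value $g_l+\dots+g_N$.
- For $k\in[r]$, the two *keys* $k^\pm$ have values $(1\pm u_k)/2$.
- There is one *auxiliary* element for each of the values $g_l$, $\tau_k^\pm$, $(1\pm u_k)/2$ and $(1-\theta_k)/2$.

Thus $|U|=2N+7r\le3N$.

Let $U_k$ consist of the ruler and the keys $t^\pm$ with $t<k$. Define $T_k(S)=1$ if
$$S\cap U_k=\{1,\dots,\ell_k\}\cup\{t^{\sigma_t}:t<k\},$$
and $T_k(S)=0$ otherwise. Let $c_k$ be the cut function of the following digraph on $U_k$, with unit weights. Each key is joined in both directions to every other element, and there is an arc from $l'$ to $l$ for all ruler elements $l<l'$.

Next let
$$\Lambda_k(u,g)=2\sum_{l=1}^N\big(g_l-\tau_k^{s(l)}\big)^+ +2\delta\sum_{t<k,\ t\not\sim k}|u_t+\theta_k|+\delta\sum_{t>k,\ t\sim k}a_t|u_k+u_t|. \tag{4}$$
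As $|x+y|=2\,|\frac{1+x}2-\frac{1-y}2|$, there is a known cut function $\lambda_k$ on the auxiliary elements with $\widehat\lambda_k(z(\omega))=\Lambda_k(\omega)$. Its weights are multiples of $N^{-4}$.

Finally, put $w_k=N^{8(r+1-k)}$, and for $I\subseteq[r]$ define
$$\rho_I=\sum_{k=1}^rw_k(2c_k+\lambda_k)-\sum_{k\in I}w_kT_k,\qquad \rho=\rho_{[r]}.$$
Only the terms $T_k$ depend on the secret.

**Lemma 3.2** *Each $\rho_I$ is submodular and integer valued, with $\rho_I(\varnothing)=0$ and $|\rho_I|\le N^{O(r)}$.*

**Proof:** A second difference of $T_k$ vanishes unless both elements are in $U_k$. In that case its absolute value is at most 1, while the second difference of $c_k$ is at most $-1$. Hence $2c_k-T_k$ is submodular. The other claims are immediate. □

The intended optimum is $\omega^*=(\sigma,g^*)$, where $g^*_{\ell_k}=\tau_k^{\sigma_k}(\sigma)$ and all other $g^*_l$ are 0. It lies in $\mathcal P$ because $2r^2\delta\le1$. We measure the deviation from it by
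$$d_k(u,g)=|u_k-\sigma_k|+|g_{\ell_k}-\tau_k^{\sigma_k}(u)|.$$

**Lemma 3.3** *Every $\omega\in\mathcal P$ satisfies $\widehat\rho(z(\omega))\ge\widehat\rho(z(\omega^*))+\sum_kd_k(\omega)$.*

**Proof:** Fix $k$ and let $D=\sum_{t<k}d_t(\omega)$.

Suppose first that $u_t=\sigma_t$ for all $t<k$. Then the keys in $U_k$ have values 0 and 1, the ruler is nonincreasing, and
$$\widehat T_k(z(\omega))=g_{\ell_k},\qquad \widehat c_k(z(\omega))=(k-1)^2+(k-1)N.$$
Adding a key to a set changes $2c_k-T_k$ by at most $2|U_k|+1\le3N$. Hence, for every $\omega\in\mathcal P$,
$$(2\widehat c_k-\widehat T_k)(z(\omega))\ge2(k-1)(k-1+N)-g_{\ell_k}-3ND, \tag{5}$$
with equality at $\omega^*$.

Now let $\chi(u,g)=\Lambda_k(u,g)-g_{\ell_k}$, which is defined for all $u\in[-1,1]^r$ and $g\in\mathbb R^N$. We claim that on this larger domain
$$D=0\quad\Longrightarrow\quad\chi(\omega)\ge\chi(\omega^*)+N^{-5}d_k(\omega). \tag{6}$$
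Assume $D=0$, so that $u_t=\sigma_t$ and $g_{\ell_t}=\tau_t^{\sigma_t}$ for $t<k$. We divide the terms of $\chi$ into four groups. Here "constant" means independent of $\omega$.

(a) If $t<k$ and $t\sim k$, then $\theta_t=\theta_k$. Level $\ell_t$ contributes the constant $4\delta(k-t)$ to the first sum in (4).

(b) If $t<k$ and $t\not\sim k$, then $\theta_t$ is constant. Level $\ell_t$ contributes a constant minus $2\delta\sigma_t\theta_k$. The term for $t$ in the second sum equals $2\delta(1+\sigma_t\theta_k)$, so the two together are constant.

(c) Write $\tau=\tau_k^{\sigma_k}(u)$. Level $\ell_k$ and the term $-g_{\ell_k}$ contribute
$$2(g_{\ell_k}-\tau)^+-g_{\ell_k}=|g_{\ell_k}-\tau|-\tau.$$
In the third sum, $|u_k+u_t|\ge\sigma_ku_k+\sigma_ku_t$, with equality when $u_k=\sigma_k$. Adding this bound to $-\tau$ cancels all $u_t$ with $t>k$. Since $1-\sigma_ku_k=|u_k-\sigma_k|$, the group is at least a constant plus
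$$|g_{\ell_k}-\tau|+\delta\Big(a_k-\sum_{t>k,\ t\sim k}a_t\Big)|u_k-\sigma_k|,$$
with equality at $\omega^*$. The last coefficient is at least $\frac23\delta a_k\ge N^{-5}$.

(d) The remaining levels contribute nonnegative terms. These vanish at $\omega^*$, because the numbers $\tau_t^\pm$ are positive and decrease with $t$.

This proves (6).

For general $\omega$, obtain $\omega'=(u',g')$ by first setting $u'_t=\sigma_t$ and then $g'_{\ell_t}=\tau_t^{\sigma_t}(u')$ for all $t<k$. Then (6) applies to $\omega'$. Each $\theta_t$ moves by at most $D$, each $\tau_t^\pm$ by at most $\delta D$, and $\|g-g'\|_1\le(1+r\delta)D$. Consequently $d_k(\omega')\ge d_k(\omega)-\delta D$, and
$$|\chi(\omega)-\chi(\omega')|\le2(1+r\delta+N\delta)D+2\delta(1+r)D\le3D.$$
Thus $\chi(\omega)\ge\chi(\omega^*)+N^{-5}d_k(\omega)-4D$.

Combining this with (5), the extension of $2c_k+\lambda_k-T_k$ at $z(\omega)$ exceeds its value at $z(\omega^*)$ by at least
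$$N^{-5}d_k-4N\sum_{t<k}d_t.$$
Multiply by $w_k$ and sum over $k$. The coefficient of $d_k$ is
$$N^{-5}w_k-4N\sum_{t>k}w_t\ge w_k(N^{-5}-8N^{-7})\ge1.\qquad\square$$

### 3.3 Linear equations with unit coefficients.

Next we enforce the form $z(\omega)$ by equations that both relaxations can express. Given a set $J$ of variables, we identify $A\subseteq J$ with the equation $\xi(A)=1$. For a family $\mathcal E$ of equations, let
$$e(\xi)=\sum_{A\in\mathcal E}|\xi(A)-1|.$$
Let $p_k$ be the auxiliary element with value $(1+u_k)/2$.

**Lemma 3.4** *There are a known system $(J,\mathcal E)$, with $U\subseteq J$ and $|J|+|\mathcal E|=O(N)$, and a known integer $\Gamma=N^{O(r)}$, with $\Gamma\ge2|\rho_I(S)|$ for all $I$ and $S$, that have the following properties.*

*(i) The variables have colors 1, 2, 3, and no equation repeats a color. All of $U$ has color 3. Every variable occurs in some equation, and every key in exactly one.*

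*(ii) The vector $z(\omega^*)$ extends to a vector $\xi^*\in[0,1]^J$ with $e(\xi^*)=0$, whose entries are multiples of $N^{-4}$.*

*(iii) For every $\xi\in[0,1]^J$ there is $\omega=(u,g)\in\mathcal P$ with $u_k=2\xi_{p_k}-1$ and*
$$\widehat\rho(\xi|_U)+\Gamma e(\xi)\ \ge\ \widehat\rho(\xi^*|_U)+e(\xi)+\sum_kd_k(\omega). \tag{7}$$
*If $e(\xi)=0$, then $\xi|_U=z(\omega)$.*

**Proof:** We compute $z(\omega)$ from the inputs $p_k$ and $g_l$ by four operations. Each is expressed by equations, in which $y$ is the result and $y',v,v'$ are new variables.

| operation | equations |
|---|---|
| $y=1$ | $y=1$ |
| $y=1-x$ | $x+y=1$ |
| $y=x+x'$ | $x+x'+v=1,\quad y+v=1$ |
| $y=x/2$ | $y+v=1,\quad y'+v=1,\quad y+y'+v'=1,\quad x+v'=1$ |

Two complementations copy a variable whenever a distinct copy is needed.

The ruler takes $O(N)$ operations. Each key is the complement of an auxiliary element and is used nowhere else. For each block, $(1+\theta_k)/2$ is computed by Horner's rule, starting from $\theta=0$ and using
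$$\frac{1+(u+\theta)/4}{2}=\frac14\cdot\frac{1+u}2+\frac14\cdot\frac{1+\theta}2+\frac14 .$$
The two numbers $\delta(1\pm\theta_k)$ then take $O(\log N)$ halvings per block, so $O(r+\log N)$ in all. The constants $2\delta(r-k)$ are obtained by halving and repeated addition, and one more addition gives $\tau_k^\pm$.

Altogether there are $O(N)$ operations. At $\omega^*$, all values lie in $[0,1]$ and are multiples of $N^{-4}$. This gives (ii).

For (i), give all present variables color 3. In each equation keep one variable, namely the key if there is one. Replace every other variable $x$ by a private copy $x''$, defined by $x+x'=1$ and $x'+x''=1$. Color $x'$ and $x''$ with 1 and 2, in such a way that two copies in the same equation get different colors. This preserves (ii), and the residual $e$ of the old system is at most that of the new one.

For (iii), read $u$ and $g$ from the input variables of $\xi$. Each operation is carried out in $\xi$ with error at most $e(\xi)$, and is 1-Lipschitz in each operand. Each element of $U$ is the value of a formula with $O(N^2)$ operations, counted with repetition. Its total error is therefore $O(N^2)e(\xi)$.

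The first ruler element is at most 1 in $\xi$, so $\sum_lg_l\le1+O(N^2)e(\xi)$. Dividing $g$ by $\max\{1,\sum_lg_l\}$ gives $\omega\in\mathcal P$ with
$$\|\xi|_U-z(\omega)\|_\infty=O(N^2)\,e(\xi).$$
By Lemma 3.2, $|\widehat\rho(\xi|_U)-\widehat\rho(z(\omega))|\le(\Gamma-1)e(\xi)$ for a suitable known $\Gamma=N^{O(r)}$. Now (7) follows from Lemma 3.3. □

Repeating an equation that contains no key preserves (i)–(iii); we use this for padding. For each variable $j$ we fix an equation $A(j)$ that contains it, called its *home*.

If the left side of (7) is less than $\widehat\rho(\xi^*|_U)+1$, then $|u_k-\sigma_k|<1$ for all $k$. Hence
$$\sigma_k=\operatorname{sign}(2\xi_{p_k}-1)\qquad(k\in[r]). \tag{8}$$

### 3.4 Simulating the oracles.

For $o\in[M]$, let $I(o)=\{k:o_k=o\}$.

**Lemma 3.5** *Let $h(S)=\rho_{I(o)}(S\cap U)+\eta(S)+\beta|S|$ on a ground set containing $U$. Here $\beta$ is known, and $\eta$ is a known submodular function that does not depend on which keys belong to $S$. Then an evaluation of $h$ can be simulated by one probe, and a projection by $N$ probes. The same simulation works for $I(o)\setminus\{r\}$ in place of $I(o)$ if hits on $r$ are treated as misses.*

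**Proof:** For $v\in\{\pm1\}^r$, let $\mathcal A_v$ be the family of sets $S$ with the following property: whenever $k<r$ and $S$ contains exactly one of the keys $k^\pm$, that key is $k^{v_k}$.

For $S\in\mathcal A_v$, we have $k\in I(o)$ and $T_k(S)=1$ if and only if

- the ruler part of $S$ is $\{1,\dots,l\}$ for some $l\in[N]$;
- the probe $(v,l,o)$ hits $k$; and
- $S$ contains exactly one of $t^\pm$ for every $t<k$.

Every set lies in some $\mathcal A_v$, so one probe gives its value. The $N$ probes $(v,l,o)$, $l\in[N]$, give $h$ on all of $\mathcal A_v$.

Consider a projection with vector $q$. Set $v_k=+1$ if $q_{k^+}<q_{k^-}$, and $v_k=-1$ otherwise. It suffices to show that every minimizer $S$ of (1), for every value of the parameter there, lies in $\mathcal A_v$.

Suppose that $k<r$, $\{a,b\}=\{k^+,k^-\}$, $a\in S$ and $b\notin S$. Write
$$\Delta\psi=2\psi(S)-\psi(S-a)-\psi(S+b).$$
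For $j>k$, both keys are joined in both directions to all other elements of $U_j$. This gives $\Delta c_j=2$, while $\Delta T_j\le2$. All other terms of $h$ have $\Delta=0$, so $\Delta h>0$. Minimality of $S$ gives $\Delta h+q_a-q_b\le0$. Hence $q_a<q_b$, that is, $a=k^{v_k}$.

The argument is unchanged if $T_r$ is omitted. □

## 4 Uncapacitated facility location with submodular penalties

### 4.1 The instance.

Take $M=1$. Given a large $n$, choose a power of two $N=\Theta(n)$ such that $|J|+|\mathcal E|\le n$ for all $r\le N/8$. Pad the system until $|J|+|\mathcal E|=n$.

There is one facility for each variable. There is one client for each equation and one for each variable, and each client $j$ has a set $F_j$ of *near* facilities. An equation is near to its own variables. The client of a variable $j$ is near to $A(j)\setminus\{j\}$.

With $L=4n\Gamma$, let
$$c_{ij}=\begin{cases}L&\text{if } i\in F_j,\\ 3L&\text{otherwise,}\end{cases}\qquad f_i=L\,|\{j:i\in F_j\}|,$$
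$$h(S)=2L|S|+L|S\cap\mathcal E|+\rho(S\cap U).$$
The penalty is submodular, and it is monotone because $2L\ge\Gamma$. The service costs extend to a metric, in which any two facilities, and any two clients, are at distance $2L$.

### 4.2 The lower bound.

**Theorem 4.1** *There is a constant $C$ such that, for all large $n$ and $0\le\varepsilon\le n^{-C}$, every $\varepsilon$-algorithm for (2) has cost*
$$\Omega\big(n\cdot\min\{n,\ \log(1/\varepsilon)/\log n\}\big).$$
*This holds for metric instances with at most $n$ facilities and integer data of $O(n\log n)$ bits.*

**Proof:** Let $(x,y,z)$ be feasible, and put $\nu_j=\sum_{i\in F_j}x_{ij}\le y(F_j)$. Charge to client $j$ its service cost, its linear penalty and the share $L\,y(F_j)$ of the opening cost. For the client of a variable, the charge is
$$L\big[2+(1-\nu_j-z_j)+(y(F_j)-\nu_j)\big]\ \ge\ L\big[2+|y(F_j)+z_j-1|\big].$$
For the client of an equation, it is
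$$L\big[2+(1-\nu_j)+(y(F_j)-\nu_j)\big]\ \ge\ L\big[2+|y(F_j)-1|\big].$$

Let $\Phi$ be the sum of these $n$ absolute values, and let $\xi$ be the restriction of $z$ to $J$. Comparing the clients $j$ and $A(j)$ gives $|\xi_j-y_j|\le\Phi$. Equations have at most three variables, so $e(\xi)\le4n\Phi$. The objective value is thus at least
$$2Ln+\widehat\rho(\xi|_U)+\Gamma e(\xi).$$

Conversely, take $y=\xi^*$ and $x_{ij}=y_i$ for $i\in F_j$, with all other $x_{ij}$ equal to 0. Let $z=\xi^*$ on $J$ and $z=0$ on $\mathcal E$. This solution is feasible and has value $2Ln+\widehat\rho(\xi^*|_U)$. By (7) it is optimal, and by (8) every solution of value less than $\mathsf{OPT}+1$ reveals $\sigma$.

We have $\mathsf{OPT}<N^{C_0r}$ for an absolute constant $C_0$. Choose
$$r=\min\Big\{\frac N8,\ \Big\lfloor\frac{\log(1/\varepsilon)}{C_0\log N}\Big\rfloor\Big\}. \tag{9}$$
Then $\varepsilon\,\mathsf{OPT}<1$, and $r\ge2$ if $C=2C_0$.

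By Lemma 3.5, and since $N\le n$, an $\varepsilon$-algorithm yields a player whose number of probes is at most the cost of the algorithm. This player wins with probability at least $2/3>(3/4)^r$. Lemma 3.1 shows that the cost exceeds $rN/128$. □

For $\varepsilon=0$ the bound is nearly optimal on a class that contains these instances. Jiang [15] proved the following. If a convex function on $\mathbb R^n$ has an integral minimizer in a box of radius $R$, then an exact minimizer can be found with $O(n\log(nR))$ calls to a separation oracle, in exponential time.

Minimizing (2) over $x$ and $y$ leaves a convex function of $z\in[0,1]^n$. The greedy algorithm gives a subgradient of this function with $n$ evaluations. So $O(n^2\log n)$ evaluations suffice whenever some optimal $z$ has a known common denominator $n^{O(1)}$. In our instances $N^4$ is such a denominator, by Lemma 3.4(ii).

## 5 Set covering with submodular costs

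### 5.1 The instance.

Let $m\ge3$ and $M=m-2$. Choose $N=\Theta(n)$ as before, pad the system until $|\mathcal E|=n$, and take $V=\mathcal E$.

For $i=1,2,3$, let $S_i$ be the set of equations that contain a variable of color $i$. For each variable $j$ of color $i$, join $A(j)$ by an undirected edge to every other equation containing $j$. Let $\kappa_i$ be the cut function of the resulting graph on $S_i$, and put
$$h_i^0(S)=2n\Gamma|S|+\Gamma\kappa_i(S).$$

Distinct variables of the same color have distinct homes, so we may identify $U$ with a subset of $S_3$. No edge meets a key, by Lemma 3.4(i).

Set $h_1=h_1^0$ and $h_2=h_2^0$. For $o\in[M]$, set $S_{2+o}=S_3$ and
$$h_{2+o}(S)=h_3^0(S)+\rho_{I(o)}(S\cap U).$$
All these functions are submodular, and the term $2n\Gamma|S|$ makes them monotone. The next lemma shows that the last $M$ of them act together as the single submodular function
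$$H(S)=h_3^0(S)+\rho(S\cap U).$$

**Lemma 5.1** *For every $\bar z\in\mathbb R_+^{S_3}$, the minimum of $\sum_{i\ge3}\widehat h_i(z_i)$ over all $z_i\ge0$ with $\sum_{i\ge3}z_i=\bar z$ equals $\widehat H(\bar z)$.*

**Proof:** We have $h_i\ge H$ for $i\ge3$, and $\widehat H$ is subadditive. So the minimum is at least $\widehat H(\bar z)$.

Since the levels $\ell_k$ are distinct, at most one $T_k$ is nonzero on any set. Hence every set $S$ has an index $i\ge3$ with $h_i(S)=H(S)$. Write $\bar z$ as a nonnegative combination of the indicator vectors of its level sets, and assign each term to such an index. The level sets form a chain, so the total cost is $\widehat H(\bar z)$. □

### 5.2 The lower bound.

**Theorem 5.2** *There is a constant $C$ such that, for all large $n$, all $m\ge3$ and $0\le\varepsilon\le n^{-C}$, every $\varepsilon$-algorithm for (3) has cost*
$$\Omega\big(mn\cdot\min\{n,\ \log(1/\varepsilon)/\log n\}\big).$$
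*This holds for integer-valued costs with $O(n\log n)$ bits.*

**Proof:** Given a feasible solution, put $\bar z_1=z_1$, $\bar z_2=z_2$ and $\bar z_3=\sum_{i\ge3}z_i$. For a variable $j$ of color $i(j)$, let $\xi_j=\bar z_{i(j),A(j)}$. The constraint of an element $A\in V$ reads $\sum_{j\in A}\bar z_{i(j),A}=1$. Therefore
$$\sum_{i=1}^3\widehat\kappa_i(\bar z_i)=\sum_{A\in\mathcal E}\ \sum_{j\in A}|\bar z_{i(j),A}-\xi_j|\ \ge\ e(\xi).$$
By Lemma 5.1, the objective value is at least
$$2n^2\Gamma+\widehat\rho(\xi|_U)+\Gamma e(\xi). \tag{10}$$

Conversely, set $\bar z_{i(j),A}=\xi_j^*$ for all $j\in A\in\mathcal E$, and split $\bar z_3$ as in Lemma 5.1. This gives a feasible solution of value $2n^2\Gamma+\widehat\rho(\xi^*|_U)$, which is optimal by (7). By (8), every solution of value less than $\mathsf{OPT}+1$ reveals $\sigma$.

Again $\mathsf{OPT}<N^{C_0r}$ for an absolute constant $C_0$, regardless of $m$. Choose $r$ by (9). The functions $h_1$ and $h_2$ are known, and Lemma 3.5 applies to all the others. By Lemma 3.1, the cost exceeds $r(m-2)N/128$. □

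Relaxation (3) is equivalent to the fractional covering problem in which each $S\subseteq S_i$ may be bought at price $h_i(S)$. By linear programming duality,
$$\mathsf{OPT}=\max\{\alpha(V)\ :\ \alpha\ge0,\ \ \alpha(S)\le h_i(S)\ \text{ for all } i \text{ and } S\subseteq S_i\}. \tag{11}$$
This is the fractional intersection problem for $m$ polymatroids. Its value alone is already hard to find.

**Corollary 5.3** *For $m\ge3$, every algorithm that computes the value (11) exactly, with probability at least $2/3$, has cost $\Omega(mn^2)$.*

**Proof:** Take $r=N/8$, and compare the instance above with the one in which $T_r$ is omitted. For the latter, the argument for (10) gives the same lower bound with the additional term $w_r\widehat T_r(\xi|_U)\ge0$.

Suppose that the two instances had the same optimal value. By (7), an optimal solution of the second would have $e(\xi)=0$, all $d_k=0$, and $\widehat T_r(\xi|_U)=0$. But the first two conditions give $\widehat T_r(\xi|_U)=g_{\ell_r}=\tau_r^{\sigma_r}>0$. So the optimal values differ.

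With the same random bits, the two simulations in Lemma 3.5 agree until a probe hits $r$. A correct algorithm must therefore cause such a hit with probability at least $1/3>(3/4)^r$. The hit reveals $\sigma$, so Lemma 3.1 applies. □

### 5.3 A matching upper bound.

We use Clarkson's algorithm [5], in the general form given in [8]. Suppose that we optimize a linear function, with lexicographic tie breaking, over the nonempty intersection of a fixed polytope in $\mathbb R^n$ with $m$ polyhedra. The algorithm takes $O(n)$ rounds in expectation. Each round solves the problem for $O(n\sqrt m)$ of the polyhedra and tests the resulting point against all $m$.

**Theorem 5.4** *Suppose that the $h_i$ are integer valued with $n^{O(1)}$ bits. Then (3) can be solved exactly with, in expectation, $O(mn)$ projections and $\sqrt m\,n^{O(1)}$ evaluations.*

**Proof:** Apply Clarkson's algorithm to (11), with one polyhedron for each $i$. The fixed polytope is given by $\alpha\ge0$ and the constraints of at most $n$ sets $S_i$ that cover $V$.

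A point $\alpha$ satisfies the constraints of $h_i$ if and only if the smallest minimizer of $h_i(S)-\alpha(S)$ is empty. By Section 2.1, one projection decides this. The tests thus use $O(mn)$ projections in expectation.

Each subproblem is solved by the ellipsoid method, with submodular function minimization for separation [11]. This takes $n^{O(1)}$ evaluations for each function in the subproblem.

The last subproblem has value $\mathsf{OPT}$. The ellipsoid method also finds optimal multipliers for its inequalities [11, §6.5], and these form a fractional cover of cost $\mathsf{OPT}$. Let $z_i$ be the weighted sum of the indicator vectors of the sets bought from $h_i$, and reduce coordinates until the equations of (3) hold. By subadditivity and monotonicity of the $\widehat h_i$, the resulting solution is optimal. □

By Markov's inequality, stopping this algorithm at three times the bound on its expected cost gives a $0$-algorithm. Consequently, for integer data of $O(n\log n)$ bits and $m$ at least a suitable fixed power of $n$, the cost of solving (3) exactly is $\Theta(mn^2)$. We do not know whether $\widetilde O(mn^2)$ evaluations suffice without projections.
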